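# Bandit Learning in Many-to-one Matching Markets with Regret Polylogarithmic in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a many-to-one matching market, a few arms may serve very many agents. Known regret guarantees nevertheless grow at least linearly with the number $N$ of agents, in their leading term or in their start-up cost. For example, the MO-UCB-D4 algorithm has regret $O(NK\log T/\Delta^2)$ under the $\tilde\alpha$-condition, with $K$ arms, horizon $T$ and gap $\Delta$. We make the dependence on $N$ polylogarithmic for equal capacities, and we give corresponding bounds for all capacities. Under the same condition and the same private feedback, our bound for equal capacities is $O(K\log(NKT)/\Delta^2+K^2\log(NK)\log T)$. If each arm announces how many agents it accepted, no uniqueness condition is needed, and the agent-optimal regret is $O(K\log(NKT)/\Delta^2+K^4\log^2(NK))$. The second result requires some public signal: with private feedback alone, regret $\Omega(N\log T/\Delta^2)$ is unavoidable, even with two arms.

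## 1 INTRODUCTION

On a recruitment platform, a handful of companies may hire thousands of short-term workers. Companies can rank workers in advance, but a worker learns the value of a company only by working there. Following Liu et al. (2020), we treat workers as agents and companies as arms, and measure regret against a stable matching. Write $q$ for the smallest capacity of an arm and $Q$ for the total capacity.

The paper *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions*, cited here as [MO], studies agents who see only their own outcomes. Its main theorem (Theorem 3) bounds the regret by $O(NK\log T/\Delta^2)$ under a uniqueness condition called the $\tilde\alpha$-condition. Kong & Li (2024) later dropped uniqueness, assuming that the whole matching is announced after every round. They obtain $O(K\log T/\Delta^2)$ when $N\le Kq$, and $O(N\min\{N,K\}Q\log T/\Delta^2)$ in general.

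The first bound of Kong & Li suppresses terms that do not grow with $T$, and these terms matter in a large market. Their algorithm spends $N$ rounds assigning indices. It ends with deferred acceptance, which can take $N-1$ rounds with only three arms (Section 5). To our knowledge, no existing guarantee for these markets is informative when workers outnumber rounds.

This work gives such guarantees. The table shows the case $N\le Kq$, which includes equal capacities.

| Result | Market | Feedback | Order of regret |
|---|---|---|---|
| [MO] | $\tilde\alpha$-condition | private | $NK\log T/\Delta^2$ |
| **Theorem 1** | $\tilde\alpha$-condition | private | $K\log(NKT)/\Delta^2+K^2\log(NK)\log T$ |
| Kong & Li (2024) | any | whole matching | $K\log T/\Delta^2$, plus at least $N$ start-up rounds |
| **Theorem 2** | any | head counts | $K\log(NKT)/\Delta^2+K^4\log^2(NK)$ |
| **Theorem 3** | arms share one ranking | private | at least $N\log T/\Delta^2$ |

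Theorem 1 rests on a procedure by which one agent wakes a whole population in few rounds, using only acceptances and rejections. Theorem 2 replaces deferred acceptance by a search for admission cutoffs, which is exponentially faster in $N$. Theorem 3 separates the two kinds of feedback and also shows that the coefficient of $\log T/\Delta^2$ in the upper bounds is optimal. Theorem 4 complements it with a matching coefficient under uniqueness consistency.

## 2 SETTING

There are $N$ agents and $K\ge2$ arms. Arm $k$ has a strict ranking $\succ_k$ of the agents and a capacity $q_k\ge1$. Without loss of generality $q_k\le N$. As in [MO], $N\le Q=\sum_kq_k$. Put

$$q=\min_kq_k,\qquad \rho=\max\{K,\lceil N/q\rceil\},\qquad \Lambda=\ln(2NKT).$$

In each of $T\ge2$ rounds, every agent applies to one arm. Arm $k$ accepts its $q_k$ best applicants, or all of them if there are fewer. An agent $j$ accepted by $k$ receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{j,k}$. A rejected agent receives zero. The $K$ means of each agent are distinct.

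Agents share a clock and know their own index, $N$, $K$, the capacities and $T$ (see Appendix E for unknown $T$). They know neither the means nor the rankings. We consider two kinds of feedback.

- With **private feedback**, the model of [MO], an agent sees only its own acceptance and reward.
- With **head counts**, it also sees the number of agents accepted by each arm.

A matching is a map $m:[N]\to[K]$ that respects the capacities. Agent $j$ *desires* arm $k$ if it prefers $k$ to $m(j)$. The matching is *stable* if every desired arm is full and ranks all its members above every agent who desires it. There is a stable matching $m^*$ that all agents weakly prefer to every other, and agent-proposing deferred acceptance finds it (Gale & Shapley, 1962).

Let $G_k=\{j:m^*(j)=k\}$. As in [MO], the gap is

$$\Delta=\min_j\min_{k\ne m^*(j)}|\mu_{j,m^*(j)}-\mu_{j,k}|.$$

The regret $R_j(T)$ is $T\mu_{j,m^*(j)}$ minus the expected total reward of $j$. Let $\mathcal U(T)$ be the expected number of rounds whose outcome is not $m^*$. Then $R_j(T)\le\mathcal U(T)$ for every $j$, and all our upper bounds are proved for $\mathcal U(T)$.

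## 3 ALGORITHM

The algorithms use three basic operations.

**Tests.** A *test of a set $U$ at arm $k$* is one round in which the members of $U$ apply to $k$. All other agents apply to arm $(k\bmod K)+1$ and ignore the outcome. An agent only needs to know whether it belongs to $U$.

**Rotation.** Fix integers $s_k\in[q,q_k]$ with sum $\max\{N,Kq\}$. Place that many seats on a circle, with $s_k$ consecutive seats for arm $k$. A *rotation* lasts $\rho$ rounds. Agent $j$ starts at seat $j$, advances $q$ seats per round, and applies to the owner of its seat. Agents occupy distinct seats, so the rotation sends at most $q_k$ of them to arm $k$. The circle has at most $\rho q$ seats and each arm has at least $q$, so every agent visits every arm.

**Estimates.** Only rewards from the learning blocks below are used as samples. After $n$ samples of arm $k$, the interval $[\mathrm{LCB}_{j,k},\mathrm{UCB}_{j,k}]$ is the empirical mean plus or minus $\sqrt{\Lambda/n}$. It is the whole line if $n=0$.

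### 3.1 PRIVATE FEEDBACK

Agent $j$ maintains a set $S_j$ of arms and is called a *keeper* of each arm in it. Every block has a length fixed in advance.

**Algorithm 1: MO-WAKE (for agent $j$).** Start with $S_j=[K]$. In phase $\ell=1,2,\dots$:

1. *Offer block.* Perform $K$ sweeps. A sweep tests, for each $k$, the keepers of $k$ at $k$. The accepted agents form the set $H_k$ of *holders*, who have an *offer* from $k$. After every sweep except the last, delete from $S_j$ each $k$ such that $\mathrm{UCB}_{j,k}<\mathrm{LCB}_{j,k'}$ for some current offer $k'$ of $j$.
2. *Alarm block.* Agent $j$ starts *quiet* if it has exactly one offer, and *awake* otherwise. Run SEED$(a,b)$ for all pairs of arms $a\ne b$. Then make two passes of FLOOD$(1),\dots,$ FLOOD$(K)$.
3. *Learning block.* Play $2^\ell$ cycles of $\rho+K$ rounds. A quiet agent always applies to its offer. An awake agent begins each cycle with a rotation. In the $k$-th of the remaining $K$ rounds, it applies to $k$ if $k\in S_j$, and to any arm of $S_j$ otherwise.

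The set $S_j$ never becomes empty, since the offer with the largest LCB is not deleted.

**Algorithm 2: SEED$(a,b)$.** The *sources* are the holders of $a$ with at least two offers. The *listeners* are the set $L_b$ of agents whose only offer is $b$. At the start of the call, no listener is *informed*.

Let $g=\lceil16\ln(32K)\rceil$ and $g_i=(5/4)^ig$. Let $p$ run through $\min\{g,q_a\}$ zeros, and then through $g_i/(2q_a)$ for all $i=0,1,\dots$ with $g_i<q_a$. For each $p$:

1. Each holder of $a$ tosses a private coin that shows heads with probability $p$.
2. Test at $a$ the holders with tails who are not sources, together with the uninformed listeners.
3. Test at $a$ all holders with tails, together with all listeners.
4. A listener accepted in step 2 and rejected in step 3 becomes informed and wakes.

**Algorithm 3: FLOOD$(a)$.** All agents start unmarked. Repeat $\lceil N/q_a\rceil$ times:

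1. Test the unmarked agents at $a$. Those accepted form the next *layer* and become marked.
2. Test this layer together with all awake agents at $a$. A rejected member of the layer wakes.

### 3.2 HEAD COUNTS

Appendix C.2 constructs a protocol SEARCH. When each agent privately holds a strict order of the arms, SEARCH tells each agent its arm in the agent-optimal stable matching for these orders. Let $W$ be its length plus one, and put $w=\lceil W/\rho\rceil$.

**Algorithm 4: MO-CUT (for agent $j$).** In phase $\ell=1,2,\dots$:

1. *Learning block.* Play $w2^\ell$ rotations.
2. Order the arms by empirical mean, breaking ties by index. Run SEARCH to obtain an arm $\hat m(j)$.
3. Agent $j$ *objects* if its interval for $\hat m(j)$ meets its interval for another arm. Test the objectors at arm 1. If the head count is zero, apply to $\hat m(j)$ in all remaining rounds.

## 4 RESULTS

### 4.1 UNIQUENESS CONDITIONS

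We state the $\tilde\alpha$-condition in the block form given by Definition 2, the discussion after it, and Theorem 1 of [MO]. This is the form used in the regret proof there. Call an order of the arms *packed* if every arm that precedes a nonempty arm is full under $m^*$.

**Definition 1.** *The $\tilde\alpha$-condition holds if there are packed orders $b_1,\dots,b_K$ (left) and $c_1,\dots,c_K$ (right) such that, for all $r<s$:*

*(i) every agent of $G_{b_r}$ prefers $b_r$ to $b_s$;*

*(ii) arm $c_r$ ranks every agent of $G_{c_r}$ above every agent of $G_{c_s}$.*

**Definition 2.** *A market has uniqueness consistency if it has a unique stable matching, and so does every submarket formed by a set of agents and the seats they occupy under $m^*$.*

These conditions are described as equivalent in [MO], but they differ once capacities exceed one. If the arms share one ranking, Definition 2 always holds, while Definition 1 requires each $G_k$ to be an interval of that ranking. We therefore give a bound under each definition.

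### 4.2 THEORETICAL RESULTS OF REGRET

**Theorem 1.** *Under the $\tilde\alpha$-condition and private feedback, MO-WAKE satisfies*

$$\mathcal U(T)\le\frac{204\,\rho\Lambda}{\Delta^2}+C(1+\log_2T)+1,\qquad C=O\big(K\rho+K\min\{Q,\,K\log(NK)\}\big).$$

The factor $NK$ of [MO] thus becomes $\rho\le\max\{N,K\}$, and $\rho=K$ whenever $N\le Kq$. If $Q=N$, then also $C=O(NK)$, so the communication term never exceeds the order of the bound in [MO].

**Theorem 2.** *In every market, with head counts, MO-CUT satisfies*

$$\mathcal U(T)=O\Big(\frac{\rho\Lambda}{\Delta^2}+\min\big\{NK,\ K\rho+K^3(K+\log N)\log(NK)\big\}\Big).$$

For the lower bounds, fix $N$, $K$ and the capacities. Call an algorithm *logarithmic* if every agent has regret $O(\log T)$ in every market with a common arm ranking and Bernoulli rewards. The constant may depend on the market. The algorithm is not told $\Delta$.

**Theorem 3.** *Take any capacities with $Q=N$, and let $0<\Delta\le1/8$.*

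*(i) There is a market with gap $\Delta$ satisfying the $\tilde\alpha$-condition in which every logarithmic algorithm, even a centralized one, has*

$$\liminf_{T\to\infty}\ \max_j\frac{R_j(T)}{\ln T}\ge\frac{\rho}{132\Delta^2}.$$

*(ii) There is a market with gap $\Delta$ and a common ranking in which every logarithmic algorithm with private feedback has*

$$\liminf_{T\to\infty}\frac{R_N(T)}{\ln T}\ge\frac{N}{88\Delta^2}-c.$$

*Here $c$ depends on the algorithm and the capacities, but not on $\Delta$.*

With equal capacities and small $\Delta$, head counts therefore lower the optimal coefficient of $\log T/\Delta^2$ from order $N$ to order $K$. The order $N$ in part (ii) is attained.

**Theorem 4.** *Under uniqueness consistency and private feedback, the variant of MO-WAKE in Appendix B.3 satisfies*

$$\mathcal U(T)=O\big(\max\{N,K\}\Lambda/\Delta^2+NK\log T\big).$$

**Proof sketch of Theorems 1 and 2.** In MO-WAKE, no agent deletes its stable arm. If some offers are wrong, consider the first wrong arm in the right order. One of its holders also holds an earlier arm, at which it outranks all later groups. This agent wakes every keeper of the first wrong arm and of all later arms. These arms are then explored simultaneously, and one sufficiently long phase corrects them all.

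In MO-CUT, the stable cutoffs form the greatest fixed point of a monotone $\ell_1$-nonexpansive map in $K$ dimensions. The market can evaluate this map quickly, and $O(K^2\log(NK))$ evaluations locate the fixed point. Complete proofs are in Appendices B–D.

## 5 DIFFICULTIES AND SOLUTIONS

**From one signal to a whole population.** A large capacity speeds up exploration only if the arm's occupants make room, so they must learn that someone still needs samples. However, one extra application changes the outcome of at most one other applicant at that arm. SEED lets the informed listeners repeat the signal, while random vacancies of increasing size expose new listeners to it. The informed set grows geometrically although nobody knows its own rank. Theorem 3(ii) uses a market in which most occupants of an arm cannot receive any signal.

**From deferred acceptance to cutoff search.** Take three arms of capacity $q$. Let $u_1,\dots,u_q$ and one extra agent prefer the arms in the order $1,2,3$, and let $v_1,\dots,v_q$ prefer the order $2,1,3$. Arm 1 ranks the $u_i$ last, and arm 2 ranks them first. Deferred acceptance rejects one agent per round, alternately a $u_i$ and a $v_i$, for $2q=N-1$ rounds. Searching over cutoffs skips such chains. Agents do not know their ranks, so we also need a fast way for all of them to compare themselves with a proposed cutoff.

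## 6 CONCLUSIONS

When capacities are comparable, the cost of learning a stable matching can be polylogarithmic in the number of agents. Private feedback suffices under the $\tilde\alpha$-condition, and head counts suffice in every market. With neither, a linear dependence on $N$ is necessary. The best dependence on $K$ in the communication terms remains open.

## REFERENCES

- [MO] *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions.* Manuscript.
- H. Adachi. On a characterization of stable matchings. *Economics Letters*, 2000.
- E. Azevedo and J. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 2016.
- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- S. Basu, K. A. Sankararaman and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.
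- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu. Coordination complexity: Small information coordinating large populations. arXiv:1508.03735, 2015.
- A. Erdil and H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review*, 2008.
- D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- S. Haslebacher. ARRIVAL: Recursive framework & $\ell_1$-contraction. *ICALP*, 2025.
- S. Haslebacher, J. Lill, P. Schnider and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. *FOCS*, 2025. arXiv:2503.16089.
- A. Karpov. A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. *Economics Letters*, 2019.
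- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong and S. Li. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*, 2024.
- F. Kong, Z. Wang and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- A. Sankararaman, S. Basu and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- Z. Wang, L. Guo, J. Yin and S. Li. Bandit learning in many-to-one matching markets. *CIKM*, 2022.
- Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. *Theoretical Computer Science*, 2024.
- Y. Zhang and Z. Fang. Decentralized competing bandits in many-to-one matching markets. *AAMAS*, 2024.
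- Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A RELATED WORKS

In one-to-one markets, Sankararaman et al. (2021) proved an $\Omega(N\log T/\Delta^2)$ lower bound. Basu et al. (2021) treated the uniqueness consistency of Karpov (2019), and [MO] builds on their work. Zhang et al. (2022) and Kong & Li (2023) reached $O(K\log T/\Delta^2)$ for general preferences. Kong et al. (2024) obtained $O(N^2\log T/\Delta^2+K\log T/\Delta)$, and Wang & Li (2024) found the optimal order under serial dictatorship.

Many-to-one markets were also studied by Wang et al. (2022) and Zhang & Fang (2024). The closest bounds are those of Kong & Li (2024), whose agent-optimal guarantees use gaps no larger than our $\Delta$. For $N\le Kq$, the term $K\log T/\Delta^2$ is already present in their work. Our gains in that range are the polylogarithmic total dependence on $N$ and the weaker feedback.

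Several ingredients come from earlier work:

- Rotating over seats, and combining arm-proposing deferred acceptance with elimination, follow Kong & Li (2024).
- Signalling by collisions appears in Boursier & Perchet (2019), Sankararaman et al. (2021) and [MO]. Basu (2025) coordinates agents through public flags.
- The fixed-point and cutoff descriptions of stability are classical (Adachi, 2000; Azevedo & Leshno, 2016). Cummings et al. (2015) use cutoffs as a short message from a coordinator who already knows all preferences.
- The fixed-point algorithm is due to Haslebacher et al. (2025), extending Chen et al. (2024). Haslebacher (2025) gave a similar reduction to an $\ell_1$-contraction for the ARRIVAL problem.
- Lemma 4 adapts the characterization of Karpov (2019). Lemma 8 uses the stable improvement cycles of Erdil & Ergin (2008).
- The change of measure in Appendix D follows Sankararaman et al. (2021). The new point there is that capacity does not weaken their bound under private feedback.

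## B ANALYSIS UNDER UNIQUENESS CONDITIONS

Draw in advance a table of $T$ samples for each agent–arm pair, independently of the coins. Let $\mathcal E$ be the event that, for every pair and every $n\le T$, the mean of the first $n$ samples is within $\sqrt{\Lambda/n}$ of the true mean. Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le2NKTe^{-2\Lambda}\le1/T.$$

Thus $\mathcal E^c$ contributes at most 1 to $\mathcal U(T)$. In all upper-bound proofs we fix a table in $\mathcal E$.

Put $n^*=\lfloor16\Lambda/\Delta^2\rfloor+1\le17\Lambda/\Delta^2$. Suppose $j$ has at least $n^*$ samples of $m^*(j)$ and of another arm. Both radii are then below $\Delta/4$, so the two intervals are disjoint and correctly ordered.

### B.1 OFFERS AND ALARMS

**Lemma 1.** *In any market, the following hold at every sweep.*

*(a) Every agent $j$ keeps $m^*(j)$ and has no offer that it prefers to $m^*(j)$. In particular, $|H_k|\ge|G_k|$.*

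*(b) A holder of $k$ remains a holder as long as it keeps $k$. Once $H_k=G_k$, this remains true.*

*Proof.* Suppose all agents have kept their stable arms so far. If $j$ prefers $k$ to $m^*(j)$, stability gives $q_k$ keepers of $k$ above $j$. So $j$ has no offer from $k$. Every offer $k'$ of $j$ therefore satisfies

$$\mathrm{LCB}_{j,k'}\le\mu_{j,m^*(j)}\le\mathrm{UCB}_{j,m^*(j)},$$

and $m^*(j)$ is not deleted. This proves (a) by induction. Part (b) holds because the set of keepers of $k$ only shrinks and always contains $G_k$. ∎

**Lemma 2.** *(a) If all agents start the alarm block quiet, nobody wakes.*

*(b) FLOOD$(a)$ wakes every agent ranked by $a$ below $q_a$ agents who are awake when the call starts.*

*(c) Suppose $|H_a|=q_a$, there is a source, and arm $a$ ranks all of $H_a$ above all of $L_b$. With probability at least $1-1/(4K)$, SEED$(a,b)$ wakes the $\min\{q_a,|L_b|\}$ listeners that $a$ ranks highest.*

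*Proof.* (a) With no sources and no informed listeners, the two tests of SEED have the same applicants. With no awake agents, the second test of FLOOD has at most $q_a$ applicants.

(b) The agent belongs to some layer and is rejected in the second test of that layer.

(c) Order $L_b$ by $\succ_a$, and let $f$ be the length of its longest informed initial segment. Consider an iteration with $Z$ heads.

In the first test, the holders leave at least $\max\{1,Z\}$ seats free, and these go to the best uninformed listeners. In the second test, they leave exactly $Z$ seats free. If $Z\le f$, informed listeners take all of these. Hence, when $Z\le f$, the new value of $f$ is at least

$$\min\big\{|L_b|,\ f+\max\{1,Z\}\big\}.\tag{1}$$

After the iterations with $p=0$, this gives $f\ge\min\{|L_b|,g,q_a\}$.

In the random iteration $i$, the variable $Z$ is binomial with mean $g_i/2$. By the Chernoff bounds,

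$$\mathbb P\big(Z\notin[g_i/4,\,g_i]\big)\le e^{-g_i/16}+e^{-g_i/6}\le2e^{-g_i/16}.$$

Since $g\ge64$, we have $g_i\ge g+16i$. These probabilities therefore sum to at most $2e^{-g/16}/(1-e^{-1})\le1/(4K)$.

Suppose none of these failures occurs, and that $f\ge\min\{|L_b|,g_i\}$ before iteration $i$. Either all listeners are informed already, or $Z\le g_i\le f$ and (1) applies. In both cases $f\ge\min\{|L_b|,g_{i+1}\}$ afterwards. The call ends when $g_i\ge q_a$, so finally $f\ge\min\{|L_b|,q_a\}$. ∎

### B.2 PROOF FOR THEOREM 1

Call a phase *settled* if $H_k=G_k$ for all $k$ at its last sweep. By Lemma 1, all later phases are then settled. By Lemma 2(a), their learning blocks play $m^*$ in every round.

**Lemma 3.** *Assume the $\tilde\alpha$-condition. Suppose phase $\ell$ is not settled and $2^\ell\ge n^*$. Conditionally on the history before its alarm block, phase $\ell+1$ is settled with probability at least $3/4$.*

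*Proof.* For the analysis, number the arms in the right order. Let $r$ be the first arm with $H_r\ne G_r$.

*Step 1: there is a source.* Since $|H_r|\ge|G_r|$, some holder $i$ of $r$ lies in a group $G_s$ with $s\ne r$. If $s>r$, then $G_r$ consists of $q_r$ keepers of $r$ who outrank $i$, which is impossible. So $s<r$, and in particular $r\ge2$. As $H_s=G_s$, agent $i$ has offers from both $s$ and $r$. It is a source at arm $s$.

*Step 2: all keepers of the arms $b\ge r$ wake.* Fix $b\ge r$. Every agent of $G_1\cup\dots\cup G_{r-1}$ holds its stable arm, so $L_b\subseteq G_r\cup\dots\cup G_K$. If $L_b$ is nonempty, Definition 1 shows that arm $s$ is full and ranks $H_s=G_s$ above $L_b$. So Lemma 2(c) applies to SEED$(s,b)$.

With probability at least $3/4$, these calls succeed for all $b\ge r$. Assume this from now on. By Lemma 2(b), FLOOD$(s)$ in the first pass wakes the rest of each $L_b$. Any other holder of $b$ has at least two offers and is awake already. Thus all holders of all arms $b\ge r$ are awake after the first pass.

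A keeper of $b$ who is not a holder ranks below $q_b$ holders. It is woken by FLOOD$(b)$ in the second pass.

*Step 3: these keepers get enough samples.* No quiet agent applies to an arm $b\ge r$, so these arms reject nobody during a rotation. Every keeper $j$ of such an arm therefore samples it at least $2^\ell\ge n^*$ times.

Agent $j$ also gets $n^*$ samples of $m^*(j)$. If $m^*(j)\ge r$, this was just shown. Otherwise $j$ holds $m^*(j)$. In the last $K$ rounds of a cycle, every applicant to an arm is one of its keepers, so $j$ is accepted by $m^*(j)$ in each cycle.

*Step 4: the next sweeps correct all arms.* At the first sweep of phase $\ell+1$, we have $H_k=G_k$ for all $k<r$. Suppose that at some sweep this holds for all $k<b$, where $b\ge r$.

By Step 3, every keeper of $b$ in $G_1\cup\dots\cup G_{b-1}$ who prefers its stable arm to $b$ deletes $b$ after that sweep. Any remaining keeper outside $G_b$ either desires $b$ under $m^*$ or belongs to a later group. In both cases $|G_b|=q_b$ and all of $G_b$ outranks that keeper, by stability or by Definition 1 respectively. Hence $H_b=G_b$ at the next sweep.

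All arms are thus correct by sweep $K-r+2\le K$. ∎

*Proof of Theorem 1.* SEED$(a,b)$ has $O(\log(NK))$ iterations. It also has at most $q_a$ iterations, since $g_i\ge g+i$. The sweeps take $K^2\le K\rho$ rounds, and the calls to FLOOD take at most $4K\rho$. So the offer and alarm blocks have a total length $C$ of the stated order. At most $1+\log_2T$ phases start by round $T$.

Let $\ell^*$ be the least $\ell$ with $2^\ell\ge n^*$. By Lemma 3, the probability that phase $\ell^*+t$ reaches its learning block unsettled is at most $4^{-t}$. The learning block of phase $\ell$ has at most $2\rho2^\ell$ rounds. The expected total length of unsettled learning blocks is therefore at most

$$2\rho\Big(2^{\ell^*}+\sum_{t\ge0}2^{\ell^*+t}4^{-t}\Big)=6\rho\,2^{\ell^*}\le12\rho n^*\le\frac{204\rho\Lambda}{\Delta^2}.$$

Adding the other blocks and the contribution of $\mathcal E^c$ proves the theorem. ∎

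### B.3 PROOF FOR THEOREM 4

**Lemma 4.** *Under uniqueness consistency, every nonempty set $U$ of agents contains an agent $j$ whom no member of $U\setminus G_{m^*(j)}$ outranks at $m^*(j)$.*

*Proof.* For $k\in m^*(U)$, let $t(k)$ be the member of $U$ that $k$ ranks highest. If $t(k)\in G_k$ for some $k$, take $j=t(k)$.

Otherwise the map $k\mapsto m^*(t(k))$ has a cycle of length at least two. The agents $t(k)$ on this cycle occupy one seat of each of its arms. In their submarket, the restriction of $m^*$ is stable. The different matching that gives each $k$ its favourite $t(k)$ is also stable, a contradiction. ∎

Put $M=\max\{N,K\}$ and change MO-WAKE in three places.

1. The offer block has $N+2$ sweeps.
2. SEED and FLOOD are replaced by $N$ passes. A pass tests, for each $k$, the quiet keepers of $k$ at $k$. An accepted agent outside $H_k$ wakes.
3. A learning cycle has two halves of $M$ rounds. In round $t$ of a half, an awake agent $j$ takes the $k\in[M]$ with $k\equiv j+t\pmod M$. It applies to $k$ if $k\le K$. Otherwise it applies to arm 1 in the first half and to arm 2 in the second.

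Lemma 1 still holds, and settled phases still play $m^*$ in their learning blocks. Fix a phase with $2^\ell\ge n^*$. Call arm $k$ *closed* if it has $q_k$ quiet holders after the alarm block.

*Step 1: quiet agents hold their stable arms.* If nobody starts awake, no pass wakes anybody. Otherwise at most $N-1$ agents can wake, and a pass that wakes nobody is repeated unchanged. So the last pass wakes nobody. It follows that if a quiet agent keeps $k$ without holding it, then $k$ is closed.

Let $U$ be the set of quiet agents whose offer is not their stable arm. For $j\in U$, the arm $k=m^*(j)$ is closed. Its $q_k$ holders outrank $j$, and they cannot all lie in $G_k\setminus\{j\}$. So some member of $U\setminus G_k$ outranks $j$ at $k$. Lemma 4 forces $U=\emptyset$. In particular, $H_k=G_k$ for every closed arm.

*Step 2: samples.* An arm that is not closed has fewer than $q_k$ quiet applicants. In at least one half of each cycle, it has at most one awake applicant per round. So it accepts every awake agent at least once per cycle.

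Let $k$ be such an arm, and let $i\notin G_k$ keep it. By Step 1, agent $i$ is awake, and hence $m^*(i)$ is not closed either. Thus $i$ gets $n^*$ samples of both $k$ and $m^*(i)$.

*Step 3: the next phase is settled.* At a sweep of that phase, let $U$ now be the set of agents who do not hold their stable arm. If $U\ne\emptyset$, take $j$ from Lemma 4 and put $k=m^*(j)$. This arm is not closed.

Any keeper $i\notin G_k$ of $k$ who outranks $j$ lies outside $U$, and prefers $m^*(i)$ to $k$ by stability. By Step 2, it deletes $k$ after this sweep. So $j$ holds $k$ at the next sweep, and $U$ is empty by sweep $N+1$.

At that point $H_k=G_k$ for every arm that is full under $m^*$. Nobody desires the other arms, so by Step 2 their keepers outside $G_k$ delete them. Hence all arms are correct at sweep $N+2$.

Unsettled learning blocks take $O(Mn^*)$ rounds in total. The other blocks take $O(NK)$ rounds per phase. ∎

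## C ANALYSIS WITHOUT UNIQUENESS CONDITIONS

We use the following published result.

**Theorem 5 (Haslebacher et al., 2025).** *Let $\varepsilon,\lambda\in(0,1/2]$. Let $f:[0,1]^d\to[0,1]^d$ satisfy $\|f(u)-f(v)\|_1\le(1-\lambda)\|u-v\|_1$ for all $u,v$. A deterministic procedure finds a point $u$ with $\|f(u)-u\|_1\le\varepsilon$ using $O(d^2(\log(1/\varepsilon)+\log(1/\lambda)))$ evaluations of $f$.*

### C.1 CUTOFFS AS A FIXED POINT

Fix any strict preferences of the agents, and let $\mathcal B=\prod_k[q_k,N]$. At an integer point $x\in\mathcal B$, arm $k$ *invites* its $x_k$ best agents. Each invited agent chooses its favourite invitation and declines the others. Let $D_k(x)$ be the number of agents choosing $k$, and define

$$F_k(x)=\min\{N,\ q_k+x_k-D_k(x)\}.$$

Since $D_k(x)\le x_k$, the map $F$ sends integer points of $\mathcal B$ to integer points of $\mathcal B$.

**Lemma 5.** *The map $F$ is monotone and $\ell_1$-nonexpansive. Its greatest fixed point is $y=F^{NK}(N\mathbf 1)$. The choices at $y$ form the agent-optimal stable matching.*

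*Proof.* The vector $x-D(x)$ counts declined invitations. Raising one coordinate of $x$ by one gives one agent a new invitation. If that agent had no other invitation, the vector is unchanged. Otherwise exactly one of its coordinates rises by one. Joining integer points by unit steps proves monotonicity and nonexpansiveness.

The iterates of $N\mathbf 1$ decrease and stay above every fixed point. They are integral, so they stop within $NK$ steps at the greatest fixed point $y$.

At a fixed point $x$, every arm satisfies either $D_k(x)=q_k$, or $x_k=N$ and $D_k(x)\le q_k$. If some agent had no invitation, then $x_k<N$ for all $k$, and the other $N-1$ agents would fill $Q\ge N$ seats. So the choices form a matching. An agent who desires $k$ is not invited by $k$. Then $x_k<N$, so $k$ is full and all its members outrank that agent. The matching is therefore stable.

Now let $m$ be the agent-optimal stable matching. Put $x_k=N$ if nobody desires $k$. Otherwise let $x_k$ be the number of agents ranked above the best agent who desires $k$. By stability, $x\in\mathcal B$, and each $j$ is invited by $m(j)$ and by no better arm. So the choices at $x$ form $m$. Desired arms are full, which gives $F(x)=x$ and hence $x\le y$. Every agent does at least as well at $y$ as at $x$, so the stable matching at $y$ equals $m$. ∎

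Extend $F$ to all of $\mathcal B$ by

$$\bar F(x)=\int_0^1F(\lfloor x+\tau\mathbf 1\rfloor)\,d\tau.$$

This extension is monotone and agrees with $F$ at integer points. It is $\ell_1$-nonexpansive because $\int_0^1|\lfloor a+\tau\rfloor-\lfloor b+\tau\rfloor|\,d\tau=|a-b|$.

**Lemma 6.** *The point $y$ can be found exactly with $O(K^2\log(NK))$ evaluations of $\bar F$.*

*Proof.* Put $\lambda=1/(8N^2K^2)$ and

$$\Phi(x)=(1-\lambda)\bar F(x)+\lambda N\mathbf 1.$$

This is a monotone contraction of $\mathcal B$ with $\Phi\ge\bar F$. Its iterates from $N\mathbf 1$ decrease to its unique fixed point $z$ and stay above $y$. Thus $y\le z\le\Phi^{NK}(N\mathbf 1)$.

For all $x,x'\in\mathcal B$, we have $\|\Phi(x)-\bar F(x')\|_1\le\lambda NK+\|x-x'\|_1$. Applying this $NK$ times gives

$$\|z-y\|_1\le\|\Phi^{NK}(N\mathbf 1)-F^{NK}(N\mathbf 1)\|_1\le\lambda N^2K^2=\tfrac18.$$

Let $\pi$ be the coordinatewise projection onto $\mathcal B$. The map $f(u)=\Phi(\pi(Nu))/N$ is a $(1-\lambda)$-contraction of $[0,1]^K$ with fixed point $z/N$. Apply Theorem 5 with $\varepsilon=\lambda/(4N)$. The resulting $u$ satisfies $\|u-z/N\|_1\le\varepsilon/\lambda$, so $\|Nu-y\|_1\le3/8$. Rounding $Nu$ gives $y$. ∎

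### C.2 THE PROTOCOL SEARCH

**Lemma 7.** *With head counts, all agents can learn their arms in the agent-optimal stable matching for their private orders within*

$$O\big(\min\{NK,\ K\rho+K^3(K+\log N)\log(NK)\}\big)$$

*rounds.*

*Proof.* Deferred acceptance takes at most $NK$ rounds, since every round before it stops contains a new rejection. For the second bound we build four operations.

*Layers.* For each arm $k$, repeat step 1 of FLOOD$(k)$ until all agents are marked. Every agent learns its layer at $k$, and layer $a$ consists of the ranks in $((a-1)q_k,\,aq_k]$. This is done once and takes at most $K\rho$ rounds.

*Comparing all agents with a cutoff.* Let $h\in[q_k,N]$ be a public integer. Write $h=aq_k+b$ with $a\ge1$ and $0\le b<q_k$. Only the agents of layer $a+1$ may be unsure whether their rank at $k$ is at most $h$.

Testing the first-layer agents with index at most $r$ reveals their number. As $r$ grows, this number rises from $0$ to $q_k$ in steps of at most one. A binary search finds an $r$ for which it equals $q_k-b$. Now test these $q_k-b$ agents together with layer $a+1$. Exactly the best $b$ members of that layer are accepted. So every agent learns whether its rank is at most $h$, in $\lceil\log_2N\rceil+1$ rounds.

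*Counting.* Suppose each agent knows whether it belongs to a set $U$. Split the indices into at most $K$ blocks of size at most $\max_kq_k$, which is possible since $N\le Q$. For each block, test its members in $U$ at a largest arm. The head counts sum to $|U|$.

*Evaluating $\bar F$ at a public point $x$.* For every $k$, compare all agents with $\lfloor x_k\rfloor$ and $\lceil x_k\rceil$. Then count $D_k(\lfloor x\rfloor)$ for every $k$, in at most $K^2$ rounds.

Starting from $\lfloor x\rfloor$, raise the coordinates where $x$ is not an integer one at a time, in decreasing order of fractional part. This chain has at most $K$ steps and contains every point $\lfloor x+\tau\mathbf 1\rfloor$ with $0\le\tau<1$.

At each step exactly one agent gains an invitation. It knows this from the comparisons, and it knows which invitation, if any, it newly declines. It announces this in $K$ tests: the set tested at arm $k$ contains this agent if the answer is $k$, and is empty otherwise. Everyone now knows $F$ along the chain, and hence knows $\bar F(x)$. The evaluation takes $O(K(K+\log N))$ rounds.

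All agents run the same deterministic procedure of Lemma 6 on these public values, so they agree on every query and on $y$. A final comparison with each $y_k$ tells every agent its invitations. By Lemma 5, its favourite invitation is the required arm.

SEARCH uses whichever of the two methods has the smaller bound, padded to a fixed length. ∎

### C.3 PROOF FOR THEOREM 2

The gap $\Delta$ does not separate two arms that are both different from $m^*(j)$, so their empirical order may be wrong. The next lemma shows that this is harmless.

**Lemma 8.** *Let $P$ and $P'$ be strict preference profiles of the agents under which each agent desires the same arms relative to a matching $m$. If $m$ is the agent-optimal stable matching for $P$, then it is so for $P'$.*

*Proof.* Stability depends only on who desires which arm, so $m$ is stable for $P'$. Suppose the agent-optimal stable matching $m'$ for $P'$ differs from $m$. Call $j$ a *mover* if $m'(j)\ne m(j)$. Each mover desires its new arm relative to $m$.

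Let $A$ be the set of these new arms. They are full under $m$, so each loses at least as many movers as it gains. Together they gain all the movers, so every mover comes from $A$.

For $k\in A$, let $d(k)$ be the agent ranked highest by $k$ among those who desire $k$ relative to $m$. This agent is a mover. Otherwise it would desire $k$ relative to $m'$ and outrank a mover who joined $k$, contradicting the stability of $m'$.

Thus $k\mapsto m(d(k))$ maps $A$ to itself without fixed points. Take a cycle of this map, and reassign $d(k)$ to $k$ for each arm on it. The resulting matching $m''$ has the same number of agents at each arm as $m$. Under $P$, it improves some agents and harms none.

An agent who desires $k$ relative to $m''$ under $P$ also desired it relative to $m$. So $k$ is full, and this agent ranks below its old members. If $k$ is on the cycle, the agent also ranks below $d(k)$. Hence $m''$ is stable for $P$, contradicting the optimality of $m$. ∎

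*Proof of Theorem 2.* If nobody objects, the empirical and true preferences give the same desired arms relative to $\hat m$. Lemma 8 then gives $\hat m=m^*$. So the agents never commit to a wrong matching.

Suppose $w2^\ell\ge n^*$. Every agent then has $n^*$ samples of every arm, so its interval for $m^*(j)$ is disjoint from its other intervals. Lemma 8, applied at $m^*$, gives $\hat m=m^*$, and nobody objects.

The first such $\ell$ satisfies $w2^\ell\le2\max\{w,n^*\}$, and phase $\ell$ lasts at most $2\rho w2^\ell$ rounds. So the agents commit within

$$8\rho(w+n^*)\le8(W+\rho)+136\rho\Lambda/\Delta^2$$

rounds. Lemma 7 bounds $W$, and $\mathcal E^c$ contributes at most 1. ∎

## D PROOF FOR THE LOWER BOUNDS

Let arm 1 have capacity $q$, and let all arms rank the agents as $1\succ2\succ\dots\succ N$. Choose a partition $G_1,\dots,G_K$ with $|G_k|=q_k$ and $N\in G_1$. Rewards are Bernoulli, with

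$$\mu_{j,k}=\begin{cases}1/2&\text{if } j\in G_k,\\ 1/2-\Delta&\text{if }k=1\text{ and } j\notin G_1,\\ k/(4K)&\text{otherwise.}\end{cases}$$

The partition gives everyone its favourite arm, so it is the stable matching. The gap is $\Delta$. Let $n_j$ count the rounds in which arm 1 accepts $j$. Then

$$R_j(T)\ge\tfrac14\,\mathbb E[T-n_j]\quad(j\in G_1),\qquad R_i(T)\ge\Delta\,\mathbb E[n_i]\quad(i\notin G_1).\tag{2}$$

Fix $i\notin G_1$. Let primes refer to the market in which only $\mu_{i,1}$ is changed, to $1/2+\Delta$. With a common ranking, the stable matching is obtained by letting agents choose in rank order. The agents before $i$ take at most $q-1$ seats of arm 1, because $N\in G_1$. So arm 1 is now both the stable arm and the favourite arm of $i$, and $R_i'(T)\ge\Delta\,\mathbb E'[T-n_i]$.

For a logarithmic algorithm, Markov's inequality gives

$$\mathbb P(n_i>T/2)+\mathbb P'(n_i\le T/2)=O(\log T/T).$$

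By the Bretagnolle–Huber inequality and the chain rule for relative entropy (Lattimore & Szepesvári, 2020, Chapters 14–15), the left side is at least $\frac12\exp(-\kappa\,\mathbb E[n_i])$. Here

$$\kappa=\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le11\Delta^2.$$

Hence $\liminf_T\mathbb E[n_i]/\ln T\ge1/(11\Delta^2)$. The capacity of arm 1 gives $\sum_jn_j\le qT$. Summing over $i\notin G_1$ yields

$$\liminf_{T\to\infty}\frac1{\ln T}\sum_{j\in G_1}\mathbb E[T-n_j]\ge\frac{N-q}{11\Delta^2}.\tag{3}$$

*Proof of Theorem 3(i).* Let $G_1$ be the last $q$ agents, and let the other groups be intervals. Definition 1 holds, with the order of the intervals as the right order. By (2) and (3), the limit inferior in the statement is at least $(N/q-1)/(44\Delta^2)$. Since $N/q\ge K\ge2$, we have $\rho=\lceil N/q\rceil\le3(N/q-1)$. ∎

*Proof of Theorem 3(ii).* Let $G_1=\{1,\dots,q-1,N\}$. An agent $j<q$ is accepted wherever it applies. Under private feedback, the law of its history therefore does not depend on the other agents' means. Its own means do not involve $\Delta$, so $\mathbb E[T-n_j]$ is the same for every $\Delta$.

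Applying (2) at $\Delta=1/8$ shows that

$$c=\frac14\limsup_{T\to\infty}\frac1{\ln T}\sum_{j<q}\mathbb E[T-n_j]$$

is finite and independent of $\Delta$. Subtract these agents from (3) and apply (2) to agent $N$. This gives

$$\liminf_{T\to\infty}\frac{R_N(T)}{\ln T}\ge\frac{N-q}{44\Delta^2}-c,$$

and $N-q\ge N/2$. ∎

## E MORE DISCUSSIONS

**The lower bounds apply to our algorithms.** MO-CUT and the variant in B.3 are logarithmic by Theorems 2 and 4. MO-WAKE is logarithmic as well. Fix a market with a common ranking, and let $\delta$ be the smallest difference between two means of one agent. Once $2^\ell>16\Lambda/\delta^2$, an agent with two offers samples both often enough to delete one in the next phase. There are at most $NK$ deletions, so within $NK$ further phases nobody has two offers. As $\sum_k|H_k|\ge N$, everyone then has exactly one offer and is quiet. The argument of Step 1 in B.3 shows that this phase is settled. Hence $\mathcal U(T)=O(\log T)$, with a constant depending on the market.

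**Unknown horizon.** MO-UCB-D4 does not use $T$. To match this, restart MO-WAKE with horizons $T_i=(NK)^{2^i}$ for $i\ge0$. If $T>T_0$, the runs started by round $T$ satisfy $\sum_i\log T_i\le4\log T$. If $T\le T_0$, the proof applies to the first $T$ rounds with $\Lambda=O(\log(NK))$. So Theorem 1 holds up to a constant factor without knowledge of $T$, and so does Theorem 4.

**Limitations.** Unlike MO-UCB-D4, our algorithms use the capacities as input. Theorem 2 bounds market rounds and not computation, since the procedure in Theorem 5 is not time-efficient. The recent preprint *Computing Fixed Points of $\ell_1$-Contractions in Polynomial Time* (arXiv:2612.23939) addresses that step, and we do not rely on it. Finally, the bounds are aimed at $N\gg K$. In one-to-one markets with $K\gg N^2$, the bound of Kong et al. (2024) can be smaller.
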